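# Repairing Predicted Schedules on Unrelated Machines: The Threshold Is 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Recently, Baba, Bampis and Mitropoulos showed how a predicted assignment can beat the factor 2 for makespan minimization on unrelated machines, $R\|C_{\max}$. Correcting $K$ wrong predictions costs their algorithm a factor $(mn)^K$ in running time. We determine the approximation threshold at which this search becomes avoidable. Given a schedule with $K$ mispredicted jobs, we compute a $(3/2+\varepsilon)$-approximation in time $(2K/\varepsilon)^{O(K)}$ times a polynomial, and we show that every ratio below $3/2$ is W[1]-hard. The algorithm remains fixed-parameter tractable with arbitrarily many mispredicted jobs, provided that their total processing time in an optimal schedule is at most $K\cdot\mathrm{OPT}$. When only heavy jobs are predicted, we reach ratio $3/2+O(\varepsilon)$ with exponent $O(\sqrt K)$. For the Santa Claus problem, the corresponding threshold is 2.

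## 1 Introduction

In the problem $R\|C_{\max}$, each of $n$ jobs must be placed on one of $m$ machines. Job $j$ takes time $p_{ij}$ on machine $i$, and the largest machine load is to be minimized. Lenstra, Shmoys and Tardos (1990) gave a polynomial-time 2-approximation and proved that ratios below $3/2$ are NP-hard. Azar, Panigrahi and Vardi (2026) recently ruled out every constant ratio below 2 under the Almost-Exponential Time Hypothesis.

Predictions offer a way around these barriers. Baba, Bampis and Mitropoulos (2026) obtain a $(1+\varepsilon)$-approximation from a correct prediction of the heavy assignments of an optimal schedule. Since makespan is a bottleneck objective, one uncorrected mistake on a large job can push their guarantee back to 2. They therefore try all ways of correcting $K$ predictions, at a cost of $(mn)^K$. In polynomial time, this corrects only constantly many mistakes. Exact repair is known to be W[1]-hard (Xefteris, 2026; Bampis et al., 2026).

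In this work, we ask how good a schedule can be recovered without paying for each mistake in the exponent. The answer is $3/2$. Table 1 compares our bounds with the earlier ones.

**Table 1.** Errors are measured against an optimal schedule (Section 5.1). Here $d$ counts mispredicted jobs, $\eta$ is their total processing time, and $d^{\rm edit}$ counts mistakes on heavy assignments only.

| Result | Ratio | Running time | Assumption |
|---|---|---|---|
| Lenstra et al. (1990) | $2$ | poly | none |
| Baba et al. (2026) | $1+\varepsilon$ | $(mn)^K$ poly | $d^{\rm edit}\le K$ |
| Xefteris (2026) | $1+\varepsilon$ | $(mn)^{O(K/\varepsilon)}$ poly | $\eta\le K\cdot\mathrm{OPT}$, restricted assignment |
| Theorem 5.2 | $3/2+\varepsilon$ | $(2/\varepsilon)^{O(K^2)}$ poly | $\eta\le K\cdot\mathrm{OPT}$ |
| Corollary 5.3 | $3/2+\varepsilon$ | $(2K/\varepsilon)^{O(K)}$ poly | $d\le K$ |
| Theorem 5.4 | $3/2+8\varepsilon$ | $f(K,\varepsilon)(mn)^{O(\sqrt K)}$ poly | $d^{\rm edit}\le K$ |
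| Theorem 6.1 | below $3/2$ | W[1]-hard | any of the three error bounds |

Our contributions are the following.

- We give a deterministic $(3/2+\varepsilon)$-approximation that is fixed-parameter tractable in the prediction error. It handles $O(\log n/\log\log n)$ arbitrary mistakes in polynomial time.
- We prove a matching lower bound, even for restricted assignment with job sizes 1 and 2.
- For predictions of heavy assignments only, we reduce the exponent from $K$ to $O(\sqrt K)$ at ratio $3/2+O(\varepsilon)$.

Appendix C extends the threshold result to max–min allocation.

## 2 Related work

**Learning-augmented approximation algorithms.** Antoniadis et al. (2025) treat selection problems and measure error by the total weight of false positives and false negatives. Our measure $\eta$ is the scheduling analogue of their false-negative weight.

**Scheduling with predictions.** For restricted assignment, $\eta$ is the moved load of Xefteris (2026). That work obtains makespan $\mathrm{OPT}+\delta\eta$ in time $(mn)^{O(1/\delta)}$ and shows that exact repair is W[1]-hard. Theorem 6.1 is a gap version of this hardness. Bampis et al. (2026) prove hardness of exact repair on two identical machines, and give exact algorithms for a different, order-based prediction. Schieber, Shachnai and Tamir (2026) obtain the ratios $(1+\sqrt5)/2$ and $\sqrt3$ from limited advice that is assumed to be correct.

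**Parameterized local search.** Our task is an approximate form of permissive local search (Marx and Schlotter, 2011). We use color-coding (Alon, Yuster and Zwick, 1995), universal hashing (Carter and Wegman, 1979), arc consistency (Mackworth, 1977), and rounded dynamic programming (Horowitz and Sahni, 1976). The new ingredient is a majority argument, which shows that arc consistency already suffices for ratio $3/2$.

## 3 Problem setup

**Problem definition.** A schedule is a map $\sigma:[n]\to[m]$. Write $p_i(J)=\sum_{j\in J}p_{ij}$ and $C_{\max}(\sigma)=\max_i p_i(\sigma^{-1}(i))$, and let $\mathrm{OPT}$ be the minimum makespan. Throughout, $\varepsilon\in(0,1)$ is rational and $K\ge1$ is an integer. We write "poly" for a polynomial in the input length and $1/\varepsilon$ whose degree is an absolute constant.

**Prediction model.** Following Baba et al., a prediction is a map $\hat\phi:[n]\to[m]\cup\{\bot\}$, where $\bot$ denotes abstention. Let $J_i=\hat\phi^{-1}(i)$ for $i\in[m]\cup\{\bot\}$. The predicted loads $p_i(J_i)$ may be arbitrarily large.

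## 4 Algorithm

The inner layer works with a fixed target makespan $T$, and the outer layer searches over $T$.

The idea is as follows. Scale $T$ to 1. A machine of load at most 1 can absorb another $1/2$ without giving anything away, and few machines receive more than that in the correct repair. We isolate each of these unknown machines in its own class, and allow total volume about 1 to enter the class. Different senders may disagree about which machine of the class is the right one, but they need not agree. At most one machine of the class can receive more than half of the allowed volume, and only that machine has to pass jobs on.

### 4.1 Inner layer: repair by majority

Divide all processing times by $T$, and set
$$\gamma=\varepsilon/8,\qquad \delta=\gamma/(2K),\qquad Q=\lceil 2K^2/\delta\rceil .$$

**Step 1: Find the costly machines.** A *relief set* of machine $i$ is a set $C\subseteq J_i$ with $p_i(J_i\setminus C)\le1$. Its cost is $\sum_{j\in C}\min_{i'}p_{i'j}$. For every machine, compute a relief set of at most twice the minimum cost. This is a minimum knapsack problem, which has a polynomial-time 2-approximation (see Antoniadis et al., 2025, Lemma 1). Call a machine *costly* if the computed cost exceeds $\delta$. If more than $2K/\delta$ machines are costly, report failure.

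**Step 2: Enumerate templates.** Take a universal family of $O(m^2)$ functions $h:[m]\to[Q]$. Any two machines collide under at most a $1/Q$ fraction of these functions. A *template* consists of the following data.

1. A function $h$ from the family and $k<2K$ distinct hash values. Their preimages $M_1,\dots,M_k$ are the *active classes*.
2. A partition of the remaining hash values, taken in increasing order, into at most $4K$ consecutive runs. Their preimages $M_{k+1},\dots,M_q$ are the *passive classes*.
3. A set $X$ of costly machines that lie in distinct active classes.
4. Budgets $b_{ac}\in\{0,\delta,2\delta,\dots\}$ for $0\le a\le k$ and $c\in[q]$. The sum $B_c=\sum_a b_{ac}$ must be at most $1+\gamma$ for active $c$ and at most $1/2+2\gamma$ for passive $c$.

We also use a wildcard label $*$, with fixed budgets $b_{0*}=\gamma$ and $b_{a*}=\delta$ for $a\in[k]$. Steps 3 and 4 are run for every template.

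**Step 3: Prune the candidate lists.** Set $L_*=[m]$. For $c\in[q]$, set $L_c=\{x\}$ if $M_c$ contains some $x\in X$, and $L_c=M_c$ otherwise.

To *send job $j$ with label $c$* means to assign it to a machine $i\in L_c$. This uses volume $p_{ij}$ of label $c$. A job sent to its own predicted machine counts as received rather than kept. There are two kinds of plans.

- A *plan for $i\in L_a$*, where $a\in[k]$, sends some jobs of $J_i$. It uses volume at most $b_{ac}$ of each label $c$, and the jobs kept on $i$ have load at most $1+\gamma-B_a$.
- A *root plan* sends all of $J_\bot$ and some jobs predicted on machines outside $X$. It uses volume at most $b_{0c}$ of each label $c$, and every machine outside $X$ keeps load at most 1.

A *relaxed plan* satisfies the same bounds multiplied by $1+\gamma$. The following lemma is proved in Appendix A.

**Lemma 4.1 (Plan search).** Given the lists and either a machine or the root, one can in time $(2K/\varepsilon)^{O(K)}$ poly either return a relaxed plan or correctly report that no plan exists.

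Apply the lemma to every machine in every active list, and delete from its list each machine reported to have no plan. Repeat until a whole pass deletes nothing, and store the relaxed plans from that pass. Then apply the lemma to the root. Discard the template if an active list is empty or no relaxed root plan is returned.

**Step 4: Fire the majority machines.** Start from the prediction and execute the root plan. To *fire* a machine means to execute its stored plan, skipping jobs that the root has already sent. Fire all machines of $X$. Then, while some unfired machine in an active list $L_a$ has received volume more than
$$\theta=(1+\gamma)^2/2$$
with label $a$, fire it.

**Step 5: Return the best schedule.** Return the best schedule produced in Step 4. If every template was discarded, report failure.

### 4.2 The outer layer: searching over the target

Compute a 2-approximate schedule (Lenstra et al., 1990), and let $U$ be its makespan. Run the inner layer with accuracy $\varepsilon/2$ for $T=(1+\varepsilon/4)^tU/2$, $t=0,1,\dots$, up to the first such value that is at least $U$. Return the best schedule found, including the 2-approximate one.

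## 5 Analysis

### 5.1 Prediction error measures

Fix a comparison schedule $\sigma$. Job $j$ is *mispredicted* if $\hat\phi(j)\ne\sigma(j)$, which includes abstentions. Let $d(\hat\phi,\sigma)$ be the number of mispredicted jobs, and define the *missed load*
$$\eta(\hat\phi,\sigma)=\sum_{j:\ \hat\phi(j)\neq\sigma(j)}p_{\sigma(j),j}.$$
Then $\eta\le d\cdot C_{\max}(\sigma)$. The time that a job takes on a wrongly predicted machine does not enter $\eta$.

A pair $(i,j)$ is *heavy* if $p_{ij}>\varepsilon\,\mathrm{OPT}$, and *short* otherwise. The heavy projection of an assignment replaces its short assignments by $\bot$. As in Baba et al., $d^{\rm edit}(\hat\phi,\sigma)$ is the number of jobs on which the heavy projections of $\hat\phi$ and $\sigma$ differ.

### 5.2 Guarantees for the inner layer

**Theorem 5.1 (Inner-layer guarantee).** Every schedule returned by the inner layer has makespan at most $(3/2+\varepsilon)T$. A schedule is returned whenever some $\sigma$ satisfies $C_{\max}(\sigma)\le T$ and $\eta(\hat\phi,\sigma)\le KT$. The running time is $(2/\varepsilon)^{O(K^2)}$ poly.

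*Proof.* We take $T=1$.

*At most one machine fires in each list.* Suppose not, and consider the first moment at which a second machine of some list $L_a$ is about to fire. This list is not a singleton, so it contains no machine of $X$. Hence both machines have received volume more than $\theta$ with label $a$. So far, the algorithm has executed the root plan and at most one plan from each list. The total volume sent with label $a$ is therefore at most
$$(1+\gamma)B_a\le(1+\gamma)^2=2\theta,$$
a contradiction.

*Makespan.* It follows that the total volume of each label $c\in[q]$ is at most $(1+\gamma)B_c$. The total wildcard volume is at most $(1+\gamma)(\gamma+k\delta)\le(1+\gamma)2\gamma$. A machine receives jobs only with the wildcard label or the label of its own class. Thus a fired machine of $L_a$ has load at most
$$(1+\gamma)\big[(1+\gamma-B_a)+B_a+2\gamma\big]=(1+\gamma)(1+3\gamma).$$

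An unfired machine lies outside $X$, so it keeps load at most $1+\gamma$. With the label of its class, it receives at most $(1+\gamma)(1/2+2\gamma)$. For a passive class this follows from the budgets, and for an active class from the firing rule. Its load is therefore at most
$$(1+\gamma)(3/2+4\gamma).$$
Both bounds are at most $3/2+\varepsilon$.

*The correct template.* Let $\sigma$ be as in the statement. The jobs that $\sigma$ moves away from a machine form a relief set, and these sets together cost at most $K$. So Step 1 does not fail.

Let $w_i$ be the load that $\sigma$ puts on machine $i$ from mispredicted jobs. Then $w_i\le1$ and $\sum_iw_i\le K$. Let $v_1,\dots,v_k$ be the machines with $w_i>1/2$, so that $k<2K$. For a hash function $h$, put $W(z)=\sum_{i:h(i)=z}w_i$. By averaging over the universal family, some $h$ satisfies
$$\sum_i w_i\big(W(h(i))-w_i\big)\le K^2/Q\le\delta/2. \tag{1}$$

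In particular, $\sum_a\big(W(h(v_a))-w_{v_a}\big)\le\delta<1/2$, so the values $h(v_a)$ are distinct. Use them to define the active classes. Call the machines of $M_a\setminus\{v_a\}$, for $a\in[k]$, *strays*. All strays together have weight at most $\delta$.

For any other hash value $z$, (1) gives $W(z)(W(z)-1/2)\le\delta/2$, and hence $W(z)\le1/2+\delta$. Group these values greedily into maximal runs of weight at most $1/2+\delta$. Any two consecutive runs together weigh more than $1/2$, so there are at most $4K$ runs. Let $X$ consist of the costly machines among $v_1,\dots,v_k$.

Give each mispredicted job $j$ a sender and a label. The sender is $a$ if $\hat\phi(j)=v_a$, and 0 otherwise. The label is $*$ if $\sigma(j)$ is a stray, and the class of $\sigma(j)$ otherwise. For $c\in[q]$, let $b_{ac}$ be the sum of $p_{\sigma(j),j}$ over the jobs with sender $a$ and label $c$, rounded up to a multiple of $\delta$. Rounding adds at most $(k+1)\delta\le\gamma$ to $B_c$. Thus $B_c\le w_{v_c}+\gamma$ for active $c$, and $B_c\le1/2+2\gamma$ for passive $c$. These data form a template.

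*This template survives.* Suppose that $v_c\in L_c$ for all $c\in[k]$, as is true initially. Then $v_a$ has a plan, namely to send its mispredicted jobs as $\sigma$ does. This respects the budgets, and the load kept is at most $1-w_{v_a}\le1+\gamma-B_a$. By induction, no $v_a$ is ever deleted.

A root plan also exists. Send all jobs with sender 0 as $\sigma$ does. For each $v_a\notin X$, send the jobs of its computed relief set to their fastest machines with label $*$. These $v_a$ are not costly, so the wildcard volume is at most $\delta+k\delta\le\gamma$. Every machine outside $X$ keeps load at most 1. Hence the template is not discarded.

*Running time.* Items 1–3 of a template can be chosen in $m^2(2K/\varepsilon)^{O(K)}$ ways. For each of the at most $6K$ classes $c$, the numbers $b_{ac}/\delta$ are at most $2K$ nonnegative integers with sum at most $32K/\varepsilon$. This gives at most
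$$\binom{\lfloor32K/\varepsilon\rfloor+2K}{2K}=(2/\varepsilon)^{O(K)}$$
choices per class. There are thus $m^2(2/\varepsilon)^{O(K^2)}$ templates, and each needs $O(m^2)$ calls to Lemma 4.1. ∎

**Interpretation.** The moves from the prediction to $\sigma$ may form an arbitrary directed graph. The algorithm never looks for a copy of this graph, and the machines it fires may differ entirely from $v_1,\dots,v_k$. The constant $3/2$ arises because two machines cannot both receive more than half of one budget.

### 5.3 Guarantees for the outer layer

**Theorem 5.2 (Outer-layer guarantee).** In time $(2/\varepsilon)^{O(K^2)}$ poly, the outer layer returns a schedule $S$ such that, for every schedule $\sigma$,
$$C_{\max}(S)\le\min\Big\{\Big(\frac32+\varepsilon\Big)\max\Big\{C_{\max}(\sigma),\frac{\eta(\hat\phi,\sigma)}K\Big\},\ 2\,\mathrm{OPT}\Big\}.$$

*Proof.* We always have $C_{\max}(S)\le U\le2\,\mathrm{OPT}$. Let $T^\star$ be the inner maximum, so that $T^\star\ge\mathrm{OPT}\ge U/2$. If $T^\star\ge U$, we are done. Otherwise one of the $O(1/\varepsilon)$ targets lies in $[T^\star,(1+\varepsilon/4)T^\star]$. For this target, Theorem 5.1 gives makespan at most $(3/2+\varepsilon/2)(1+\varepsilon/4)T^\star\le(3/2+\varepsilon)T^\star$. ∎

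**Corollary 5.3 (Few mispredicted jobs).** In time $(2K/\varepsilon)^{O(K)}$ poly, one can find a schedule of makespan at most $\min\{(3/2+\varepsilon)C_{\max}(\sigma),\,2\,\mathrm{OPT}\}$ for every $\sigma$ with $d(\hat\phi,\sigma)\le K$.

*Proof.* Here $\eta\le K\,C_{\max}(\sigma)$, and the correct template has at most $K$ nonzero budgets in item 4. It suffices to enumerate the $m^2(2K/\varepsilon)^{O(K)}$ templates with this property. ∎

**Interpretation.** For fixed $\varepsilon$, Corollary 5.3 runs in polynomial time when $K=O(\log n/\log\log n)$. Theorem 5.2 runs in polynomial time when $K=O(\sqrt{\log n})$, however many jobs make up the missed load. Running the algorithm of Baba et al. alongside ours retains their $(1+\varepsilon)$ guarantee for accurate predictions.

A predictor that abstains on all short jobs has small $d^{\rm edit}$ if it is accurate, but it may have large $d$ and $\eta$. Appendix B treats this case.

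**Theorem 5.4 (Heavy predictions only).** Suppose that $d^{\rm edit}(\hat\phi,\sigma)\le K$ for an optimal schedule $\sigma$. Then a schedule of makespan at most $(3/2+8\varepsilon)\mathrm{OPT}$ can be found deterministically in time $f(K,\varepsilon)(mn)^{O(\sqrt K)}$ poly, for a computable function $f$.

## 6 A matching lower bound

In *Partitioned Subgraph Isomorphism*, we are given a graph $H$ with $k$ edges and no isolated vertices, and a graph $G$ whose vertices are partitioned into nonempty sets $V_a$, $a\in V(H)$. The task is to choose $x_a\in V_a$ so that $x_ax_b\in E(G)$ for every $ab\in E(H)$. The problem is W[1]-hard in $k$, since it contains Multicolored Clique (Fellows et al., 2009). Under the Exponential Time Hypothesis (ETH), it has no $f(k)|G|^{o(k/\log k)}$-time algorithm (Marx, 2010).

**Theorem 6.1 (Lower bound).** Fix $\rho<3/2$. Consider algorithms that return a $\rho$-approximation whenever a full prediction differs from an optimal schedule on at most $K$ jobs. No such algorithm runs in time $f(K)$ poly unless FPT = W[1]. None runs in time $f(K)(mn)^{o(K/\log K)}$ poly unless ETH fails. This holds even for restricted assignment with sizes 1 and 2.

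*Proof.* Say that $xy\in E(G)$ *represents* $ab\in E(H)$ if $x\in V_a$ and $y\in V_b$. Each job below is eligible on its predicted machine and on the listed alternatives. On any other machine it takes time at least 3.

For each $e\in E(H)$, create an empty machine $Z_e$. For each $xy$ representing $e$, create a machine $E_{xy}$ holding a job of size 2 that is also eligible on $Z_e$.

Let $a\in V(H)$ have incident edges $e_1,\dots,e_r$. For each $x\in V_a$, create machines $A_{x,1},\dots,A_{x,r}$ and $B_{x,1},\dots,B_{x,r-1}$ with the following predicted jobs.

- $A_{x,t}$ holds a unit job $g_{x,t}$, also eligible on each $E_{xy}$ such that $xy$ represents $e_t$.
- For $t<r$, $A_{x,t}$ holds a second unit job, also eligible on $B_{x,t}$.
- $B_{x,t}$ holds a job of size 2, also eligible on $A_{x,t+1}$.

Finally, create a job $s_a$ of size 2 that is eligible on all $A_{x,1}$ with $x\in V_a$. Predict it on any one of them.

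Suppose that $(x_a)$ is a solution. Put $s_a$ on $A_{x_a,1}$. Move every other job predicted on the machines $A_{x_a,t}$ and $B_{x_a,t}$ to an alternative, choosing $E_{x_ax_b}$ for $g_{x_a,t}$ when $e_t=ab$. Move the size-2 job of $E_{x_ax_b}$ to $Z_{ab}$. This schedule has makespan 2, so it is optimal. It moves at most $\sum_a(3\deg a-1)+k\le7k$ jobs.

Conversely, take a schedule of makespan below 3. It uses only eligible pairs, and all its loads are at most 2. Define $x_a$ by the machine $A_{x_a,1}$ that holds $s_a$. Whenever $A_{x,t}$ holds a job of size 2, its unit jobs must leave. If $t<r$, one of them goes to $B_{x,t}$ and forces a job of size 2 onto $A_{x,t+1}$. By induction, every job $g_{x_a,t}$ is on an $E$-machine.

An $E$-machine representing $e$ can take a unit job only if its own job moves to $Z_e$, which has room for one such job. So for $e=ab$, the two unit jobs coming from $x_a$ and $x_b$ are on the same machine. That machine must be $E_{x_ax_b}$, and so $(x_a)$ is a solution.

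Running the algorithm with $K=7k$ for its allotted time and checking the output therefore decides the instance. ∎

**Interpretation.** In yes-instances, $\eta\le7k\cdot\mathrm{OPT}$ and $d^{\rm edit}\le7k$, so the bound applies to all three error measures. With Corollary 5.3, it places the threshold for fixed-parameter repair at $3/2$. This conclusion needs only FPT ≠ W[1]. It does not rely on ETH, for which Bampis et al. (2026) mention announced refutations.

## 7 Conclusion

A prediction with $K$ mistakes can be repaired to ratio $3/2+\varepsilon$ in fixed-parameter time, and to no ratio below $3/2$ unless FPT = W[1]. The same holds when mistakes are weighted by processing time.

We do not settle the ratio exactly $3/2$. For predictions of heavy jobs only, our algorithm has a sublinear exponent but is not fixed-parameter tractable, and its factor $f(K,\varepsilon)$ is very large. The best exponent in that model remains open.

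## A Proofs deferred from the main text

*Proof of Lemma 4.1.* Regard each of the at most $6K+1$ labels $c$ as a common bin. Its capacity is its budget, and job $j$ has size $\min_{i\in L_c}p_{ij}$ in it. The relevant jobs come in groups $J_i$. Each group other than $J_\bot$ also has a private bin, which represents staying on machine $i$. A plan is a packing of the jobs into these bins.

Remove bins with capacity 0 or an empty list, and scale the other capacities to 1. Raise every size to at least $\gamma/(4n)$. A plan now has loads at most $1+\gamma/4$.

Build a binary tree with the jobs as leaves, in which each nonempty group forms a subtree. It needs at most $\ell=2\lceil\log_2n\rceil+1$ levels. Put $\mu=1+\gamma/(4\ell)$. Each node stores vectors with one coordinate per common bin and one for the current private bin. With each vector it stores one packing of the jobs below the node whose loads are bounded by that vector.

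At a leaf, try every available bin. At an internal node, try every sum of one vector from each child. In both cases, round positive coordinates up to powers of $\mu$, and discard vectors with a coordinate above $1+\gamma$. At the top node of a group, then reset the private coordinate to 0.

Any packing stored at the root is a relaxed plan. Conversely, suppose that a plan exists. By induction, a node whose subtree has $t$ levels stores a vector that is at most $\mu^t$ times the plan's load vector there. This vector is not discarded, because $(1+\gamma/4)\mu^\ell\le e^{\gamma/2}\le1+\gamma$.

Each coordinate takes $(\log(2n)/\gamma)^{O(1)}$ values. Since $(\ln 2n)^s\le s!\cdot2n$ for every integer $s\ge1$, the running time is $(2K/\varepsilon)^{O(K)}$ poly. ∎

## B A variant with heavy predictions only

We prove Theorem 5.4. We cut the heavy moves into pieces of size $O(\sqrt K)$ and search for each piece separately. The pieces compete for room for the short jobs that they displace. A greedy choice lets every piece displace about half of what it should, which suffices for ratio $3/2+O(\varepsilon)$.

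We use the following rounding theorem (Lenstra et al., 1990; Shmoys and Tardos, 1993). A fractional assignment supported on pairs of size at most $t$ can be rounded in polynomial time, within its support, so that each load grows by at most $t$.

Assume $\varepsilon<1/16$, as otherwise the 2-approximation suffices. By trying polynomially many possibilities, we may assume that we know which pairs are short, as well as a value $T\in[\mathrm{OPT},(1+\varepsilon)\mathrm{OPT}]$. Scale $T$ to 1, so that short pairs have size at most $\varepsilon$. Erase all predicted assignments that are short or larger than 1. The prediction then differs from the heavy projection of $\sigma$ on at most $K$ jobs.

To *guess* means to try all possibilities. A trial is abandoned if one of its steps fails or a stated size bound is violated. We return the best schedule found.

### B.1 A baseline assignment

Assign the unpredicted jobs fractionally, using short pairs or $\bot$, subject to
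$$\sum_jx_{\bot j}\le K,\qquad \sum_jp_{ij}x_{ij}\le\min\big\{1,\ (1-p_i(J_i))^++y_i\big\},\qquad y\ge0,\qquad\sum_iy_i\le K.$$
This LP is feasible. To see this, follow $\sigma$ on its short assignments, send the other unpredicted jobs to $\bot$, and set $y_i=1$ on machines that hold a wrong prediction.

Round the solution, treating $\bot$ as a machine on which all sizes are $\varepsilon$. Together with the prediction, this gives $\beta:[n]\to[m]\cup\{\bot\}$, with machine loads $\ell_i$. From now on, a job $j$ is *on* $\beta(j)$. The baseline has three properties.

- The short jobs on any machine total at most $1+\varepsilon$.
- At most $K+1$ jobs are on $\bot$.
- The set $W=\{i:\ell_i>1+2\varepsilon\}$ has at most $K/\varepsilon+K$ machines.

A job with $\beta(j)\neq\sigma(j)$ is *light* if $\beta(j)\ne\bot$ and it is short on both machines. Otherwise it is an *arc* from $\beta(j)$ to $\sigma(j)$. Let $D$ be the set of arcs, and $V$ the set of machines incident with them. Each arc is on $\bot$ or is one of the $K$ mistakes. Hence $|D|\le2K+1$ and $|V|\le4K+2$. In this appendix, put $\kappa=6K+4$ and $\delta=\varepsilon/\kappa$.

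Hash all machines and jobs into $[Q]$ with a universal family, for a value $Q$ chosen below. We use three terms.

- A machine or job is *spoiled* if it collides with a different element of $V\cup D$.
- A light job $j$ is *lost* if $j$ or $\sigma(j)$ is spoiled.
- A machine is *bad* if it is spoiled or the lost jobs on it total more than $\varepsilon$.

An element is spoiled with probability at most $\xi=\kappa/Q$. By Markov's inequality, a machine is bad with probability at most $5\xi/\varepsilon$. A second application of Markov's inequality and a union bound show that, for some $Q=(2K/\varepsilon)^{O(1)}$, one of the hash functions satisfies the following.

**(H)** No arc is spoiled, and no machine of $V\cup W$ is bad. On each $u\in V$, the light jobs that $\sigma$ sends to bad machines total at most $\varepsilon$.

Guess such a function. For $v\in V$, let $M_v$ be the set of machines with the hash value of $v$. These classes are pairwise disjoint.

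### B.2 Cutting the arcs into pieces

Give arc $e$ the weight $p_{\sigma(e),e}$. A set $C\subseteq V$ *dominates* $v$ if the arcs from $C$ carry more than half of the total weight entering $v$. Two disjoint sets cannot dominate the same vertex. The *size* of a set is the sum of the degrees of its vertices, so $V$ has size at most $6K$.

**Lemma B.1 (Majority separator).** There are a set $X_0\subseteq V$ with $|X_0|\le12\sqrt K$ and a partition of $V\setminus X_0$ into parts of size less than $\sqrt K$, such that no part dominates a vertex of another part.

*Proof.* For $X\subseteq V$ and $u\in V\setminus X$, grow the *closure* $C_X(u)$ from $\{u\}$ by repeatedly adding a vertex outside $X$ that the current set dominates. The result does not depend on the order, and it can only shrink as $X$ grows. It dominates all of its vertices except possibly $u$. Since disjoint sets cannot dominate the same vertex, we have:

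(†) If $u\notin C$, the first vertex of $C$ added while growing $C_X(u)$ is not dominated by $C$.

By (†), two closures for the same $X$ are nested or disjoint. So the maximal closures partition $V\setminus X$, and none dominates a vertex of another.

Start with $X=\emptyset$. While some closure has size at least $\sqrt K$, select an inclusion-minimal such closure $C=C_X(x)$ and add $x$ to $X$. By (†), from then on the closures of vertices outside $C$ avoid $C$. Call $C$ *cyclic* if it dominates $x$.

Suppose that $C$ is not cyclic. Then the closure of any other vertex of $C$ is a proper subset of $C$, and so has size less than $\sqrt K$. All sets selected later are therefore disjoint from $C$.

Suppose that $C$ is cyclic. A set $C'$ selected later that meets $C$ is grown from a vertex of $C$, and so lies in $C\setminus\{x\}$. It cannot be cyclic, since by (†) the growth of $C$ from $x$ could not then have entered $C'$.

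Thus the selected sets of each kind are pairwise disjoint, and there are at most $6\sqrt K$ of each kind. Let $X_0$ be the final set $X$. ∎

Guess $X_0$, which takes $m^{O(\sqrt K)}$ trials. Suppose for now that we know a set $X$ with $X_0\cup(V\cap W)\subseteq X\subseteq V$. Section B.4 explains how $X$ is chosen. Put $Y=V\setminus X$.

The *pieces* are the nonempty intersections of the parts with $Y$. An arc belongs to the piece of its tail if the tail is in $Y$, and otherwise to the piece of its head if the head is in $Y$. Each remaining arc forms its own piece, with no vertices. This gives pieces $F_1,\dots,F_k$ with $k\le\kappa$, each having at most $\sqrt K$ vertices and at most $\sqrt K$ arcs.

Guess the multigraph of arcs, with abstract names for the elements of $Y$ and $D$. Guess also its pieces, the hash values of $V\cup D$, and the following multiples of $\delta$.

- For each arc $e$, let $a_e$ be $p_{\beta(e),e}$ rounded down (0 if $\beta(e)=\bot$), and let $b_e$ be $p_{\sigma(e),e}$ rounded up.
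- For $u,v\in Y$, let $r_{uv}$ be half of the total size on $v$ of the light jobs going from $u$ to $v$, rounded up.
- Let $N=[m]\setminus\bigcup_{v\in Y}M_v$. Define $r_{0v}$ in the same way for the light jobs going from $N$ to $v$.
- For $u\in Y$, let $s_u$ be the total size on $u$ of its non-lost light jobs that go to non-bad machines of $N$, rounded down.

The number of these guesses is bounded by a function of $K$ and $\varepsilon$. By (H), $N\supseteq X\cup W$. Define
$$\Delta_v=\sum_{e\text{ entering }v}b_e-\sum_{e\text{ leaving }v}a_e,\qquad R_v=r_{0v}+\sum_{u\in Y}r_{uv},$$
with $\Delta_i=0$ for $i\notin V$. Then $\Delta_v$ exceeds the true net effect of the arcs on $v$ by at most $\varepsilon$. Likewise, $R_v$ exceeds half of the light load entering $v$ by at most $\varepsilon$.

### B.3 Routing the short jobs

A job is *free* if it is short on its baseline machine and does not have the hash value of an arc. Every non-lost light job is free, and $\sigma$ sends it into $N\cup Y$.

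The *network* has two kinds of bins.

- Each $i\in N$ is a bin. Its capacity is $3/2+2\varepsilon-\Delta_i$ minus the load of the non-free jobs on $i$.
- Each $v\in Y$ gives a *sink* of capacity $r_{0v}$, in which job $j$ has size $\min_{i\in M_v}p_{ij}$. Assigning a job to the sink means assigning it to a machine that attains this minimum.

Only short pairs may be used. A *bundle* for a piece $F$ consists of the following choices.

1. A machine $\iota(v)\in M_v$ for each $v\in Y$ that lies in $F$ or is an end of one of its arcs. Put $\iota(x)=x$ for $x\in X\cup\{\bot\}$.
2. For each arc $e=(u,v)$ of the piece, a job $j_e$ on $\iota(u)$ with the hash value of $e$. It must have size at most $b_e$ on $\iota(v)$ and, if $u\neq\bot$, size at least $a_e$ on $\iota(u)$.
3. For each $u\in F$, a *direct shipment* of fractions of the free jobs on $\iota(u)$ to the sinks, along short pairs. It may use volume $r_{uv}$ at sink $v$, separately from the network capacity. If $z_j$ is the unshipped fraction of job $j$, we require
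$$\ell_{\iota(u)}+\Delta_u+R_u-\sum_jp_{\iota(u),j}(1-z_j)-\frac{s_u}2\le\frac32+4\varepsilon. \tag{2}$$

For a collection $\mathcal S$ of bundles, let $P(\mathcal S)$ be the set of *routable* vectors $w\ge0$. Such a vector has a coordinate for each bundle and each vertex $u$ of its piece. It is routable if the network can fractionally hold all free jobs on $N$, together with fractions $f_j\le z_j$ of the bundles' free jobs, such that $\sum_jp_{\iota(u),j}f_j\ge w_u$ for every coordinate. Here each bundle has its own copies of its jobs. The set $P(\mathcal S)$ is a down-closed polytope with coordinates in $[0,2]$.

Define the *reference bundle* $\mathcal B_t^\star$ for $F_t$ by $\iota(v)=v$ and $j_e=e$. It directly ships half of each non-lost light job that $\sigma$ sends into $Y$, to the corresponding sink.

**Lemma B.2.** The reference bundles satisfy (2), and $(s_u)_{u\in Y}\in P(\mathcal B^\star_1,\dots,\mathcal B^\star_k)$.

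*Proof.* Let $\Lambda\le1+\varepsilon$ be the light load leaving $u\in Y$. Since $\sigma$ has makespan at most 1, we have $\ell_u+\Delta_u+R_u\le1+\Lambda+2\varepsilon$. By (H), all but $2\varepsilon$ of the load $\Lambda$ belongs to jobs that are either half shipped or counted in $s_u$. So the two subtracted terms in (2) total at least $(\Lambda-2\varepsilon-\delta)/2$. This proves (2).

Now route the jobs counted in each $s_u$ entirely to their machines under $\sigma$. Move half of each non-lost light job on $N$ to its machine or sink under $\sigma$, and leave everything else on $N$ in place. The sink capacities hold by definition.

Consider a non-bad machine $i\in N$. Had all arcs and light jobs been moved, its load would be at most 1. Our routing leaves at most $(1+\varepsilon)/2+\varepsilon/2$ of its outgoing light load behind, and $\Delta_i$ adds an error of at most $\varepsilon$. The total is at most $3/2+2\varepsilon$, as required.

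A bad machine of $N$ lies outside $V\cup W$. It starts with load at most $1+2\varepsilon$ and receives only halves of jobs that $\sigma$ places on it. Its capacity is therefore also respected. ∎

The next lemma applies the greedy analysis of Fisher, Nemhauser and Wolsey (1978) to all linear objectives at once. Its submodularity step is the lattice argument of Topkis (1978). A *grid point* is a vector of multiples of $\delta$.

**Lemma B.3 (Simultaneous greedy choice).** Let $\mathcal B_t$ be a bundle for $F_t$, for each $t\in[k]$. Suppose that, for each $t$, every grid point of $P(\mathcal B_1,\dots,\mathcal B_{t-1},\mathcal B_t^\star)$ lies in $P(\mathcal B_1,\dots,\mathcal B_t)$. Then the vector $\big((s_u-\varepsilon)^+/2\big)_{u\in Y}$ lies in $P(\mathcal B_1,\dots,\mathcal B_k)$.

*Proof.* Fix $\lambda\in\mathbb R^Y_{\ge0}$. For a subcollection $\mathcal S$ of the $2k$ bundles, let $g(\mathcal S)$ be the maximum of $\lambda\cdot w$ over $P(\mathcal S)$, where every coordinate belonging to $u$ has weight $\lambda_u$. By Lemma B.2, these polytopes are nonempty. The function $g$ is monotone, and $g(\emptyset)=0$.

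We show that $g$ is submodular. Let $c_b$ be the capacity of bin $b$, and $p_{bj}$ the size of job $j$ in it. Dualizing the capacity constraints gives
$$g(\mathcal S)=\min_{\pi\ge0}\Big[\Phi(\pi)+\sum_{\mathcal B\in\mathcal S}\Psi_{\mathcal B}(\pi)\Big],$$
where
$$\Phi(\pi)=\sum_bc_b\pi_b+\sum_{j\text{ free on }N}\max_b(-\pi_bp_{bj}),$$
$$\Psi_{\mathcal B}(\pi)=\sum_u\ \sum_{j\text{ free on }\iota(u)}z_j\max\Big\{0,\ \max_b\big(\lambda_up_{\iota(u),j}-\pi_bp_{bj}\big)\Big\}.$$
Here $u$ ranges over the piece of $\mathcal B$, and the maxima range over the bins in which $j$ is short.

Let $\psi$ be a maximum of nonincreasing functions of single coordinates. Then $\psi(\pi\wedge\pi')=\max\{\psi(\pi),\psi(\pi')\}$ and $\psi(\pi\vee\pi')\le\min\{\psi(\pi),\psi(\pi')\}$. Hence $\Phi$ and all $\Psi_{\mathcal B}$ are submodular on the lattice of price vectors. Each $\Psi_{\mathcal B}$ is also nonincreasing. Take optimal prices $\pi$ and $\pi'$ for $\mathcal S$ and $\mathcal S'$. Using $\pi\vee\pi'$ for their union and $\pi\wedge\pi'$ for their intersection gives
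$$g(\mathcal S\cup\mathcal S')+g(\mathcal S\cap\mathcal S')\le g(\mathcal S)+g(\mathcal S').$$

Write $\mathcal S_t=\{\mathcal B_1,\dots,\mathcal B_t\}$. Rounding an optimal vector down to the grid, the hypothesis gives $g(\mathcal S_{t-1}\cup\{\mathcal B_t^\star\})\le g(\mathcal S_t)+\delta\|\lambda\|_1$. By Lemma B.2, monotonicity and submodularity,
$$\lambda\cdot s\le g(\mathcal S_k)+\sum_{t=1}^k\big[g(\mathcal S_{t-1}\cup\{\mathcal B_t^\star\})-g(\mathcal S_{t-1})\big]\le2g(\mathcal S_k)+\varepsilon\|\lambda\|_1 .$$
This holds for every $\lambda\ge0$. By the separating hyperplane theorem, some point of $P(\mathcal S_k)$ is at least $(s-\varepsilon\mathbf 1)/2$ in every coordinate. The claim follows because the polytope is down-closed. ∎

### B.4 Proof of Theorem 5.4

**Choosing the bundles.** For $t=1,\dots,k$, guess the set $\Gamma_t$ of grid points of $P(\mathcal B_1,\dots,\mathcal B_{t-1},\mathcal B_t^\star)$. The number of possibilities is bounded by a function of $K$ and $\varepsilon$. Then find a bundle $\mathcal B_t$ with $\Gamma_t\subseteq P(\mathcal B_1,\dots,\mathcal B_t)$ whose machines $\iota(v)$, $v\in Y$, were not used by an earlier bundle.

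To do so, enumerate items 1 and 2 of the bundle in $(mn)^{O(\sqrt K)}$ ways. For each choice, solve one LP containing the direct shipment and a separate routing for every point of $\Gamma_t$. Take the first bundle found. Under correct guesses, $\mathcal B_t^\star$ is a candidate unless an earlier bundle has used one of the actual machines of $Y$.

**Choosing $X$.** We exclude that event as follows. Keep the hash function and $X_0$ fixed, start with $Z=X_0\cup W$, and perform $\kappa$ rounds. In each round, run the procedure above for every $X\subseteq Z$ with $|X|\le\kappa$ and for all remaining guesses. At the end of the round, add to $Z$ every machine used by a chosen bundle. The size of $Z$, and hence the number of runs, stays bounded by a computable function of $K$ and $\varepsilon$.

Since $|V|<\kappa$, there is a round in which $Z\cap V$ does not grow. In that round, consider the run with $X=Z\cap V$ and correct guesses. It never uses a machine of $Y$, so it finds all $k$ bundles.

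**Building the schedule.** For every arc $e=(u,v)$, move $j_e$ to the machine $\iota(v)$ of its bundle. These jobs are distinct and not free. They include all jobs on $\bot$, since those are arcs with distinct hash values. Execute the direct shipments, and route the vector of Lemma B.3 by linear programming. There are three kinds of machines.

- A machine of $N$ has load at most $3/2+2\varepsilon$, by the definition of its capacity.
- The machine $\iota(u)$ chosen by the piece containing $u$ gives up a job for every arc leaving $u$. It receives at most one job for each arc entering $u$, and fractional load at most $R_u$. By (2) and Lemma B.3, its load is at most $3/2+5\varepsilon$.
- Any other machine of a class $M_v$, $v\in Y$, starts with load at most $1+2\varepsilon$. It receives jobs $j_e$ from at most one piece, and that piece does not dominate $v$. These jobs total at most half of the arc weight entering $v$, plus $\varepsilon$. It also receives fractional load at most $R_v$. The arcs and light jobs entering $v$ total at most 1, so its load is at most $3/2+4\varepsilon$.

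Only short pairs are used fractionally, so rounding adds at most $\varepsilon$. The makespan is at most $(3/2+6\varepsilon)(1+\varepsilon)\mathrm{OPT}\le(3/2+8\varepsilon)\mathrm{OPT}$. The total running time is $f(K,\varepsilon)(mn)^{O(\sqrt K)}$ poly. ∎

## C Extension to max–min allocation

In the Santa Claus problem, $p_{ij}\ge0$ and the goal is to maximize $C_{\min}(\sigma)=\min_ip_i(\sigma^{-1}(i))$. Without predictions, Azar et al. (2026) rule out polynomial-time polylogarithmic approximations under the Almost-Exponential Time Hypothesis. We assume a full prediction.

**Theorem C.1.** In time $(2K/\varepsilon)^{O(K)}$ poly, one can find an assignment $S$ with $C_{\min}(S)\ge(1/2-\varepsilon)C_{\min}(\sigma)$ for every $\sigma$ with $d(\hat\phi,\sigma)\le K$. Unless FPT = W[1], no $f(K)$ poly-time algorithm guarantees a constant factor larger than $1/2$, even when $\sigma$ is optimal.

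*Proof.* We may assume $C_{\min}(\sigma)>0$. Guess a target $T\le C_{\min}(\sigma)$ within a factor $1+\varepsilon$ of it. Scale $T$ to 1 and cap all values at 1, so that $\sigma$ still has all loads at least 1. Let $\ell_i=p_i(J_i)$.

View the mispredicted jobs as arcs $e$ from $\hat\phi(e)$ to $\sigma(e)$, with vertex set $V$. Some function in a universal family with range $9K^2$ is injective on these arcs and vertices. Guess this function, the multigraph and its hash values. Guess also $a_e$, the value of $e$ at its tail rounded up, and $b_e$, its value at its head rounded down, both to multiples of $\varepsilon/K$. Let $A_v$ be the sum of $a_e$ over arcs leaving $v$, and $B_v$ the sum of $b_e$ over arcs entering $v$.

Call $i$ *deficient* if $\ell_i<1$. Every deficient machine lies in $V$. Let $L_v$ be the set of machines with the hash value of $v$, reduced to its deficient machine if it contains one. Repeatedly delete a machine $i\in L_v$ that violates either of the following conditions.

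- $\ell_i-A_v\ge\max\{0,1-B_v\}-\varepsilon$.
- For every arc $e=(u,v)$, some job $j$ with the hash value of $e$ has $\hat\phi(j)\in L_u$, $p_{\hat\phi(j),j}\le a_e$ and $p_{ij}\ge b_e$.

By induction, the true machine $v$ is never deleted from $L_v$.

To fire $i\in L_v$, move one such job to $i$ for each arc entering $v$. Fire the deficient machines, and then any unfired machine whose load falls below $1/2-\varepsilon$. A machine of the second kind lies in some list $L_u$ and has lost more than
$$\ell_i-1/2+\varepsilon\ge\ell_i/2+\varepsilon>A_u/2.$$
As long as no list has fired twice, the machines of $L_u$ lose at most $A_u$ in total. Hence no list ever fires twice, and no job is moved twice. A fired machine of $L_v$ ends with load at least $\ell_i-A_v+B_v\ge1-\varepsilon$. Every other machine has load at least $1/2-\varepsilon$. Rescaling $\varepsilon$ proves the first claim.

For the lower bound, use the notation of Section 6. All values not listed below are 0.

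- Each $a\in V(H)$ has an empty machine $S_a$.
- Machine $A_{x,t}$ holds a job $h_{x,t}$ of value 2. This job also has value 2 on $S_a$ if $t=1$, and value 1 on $A_{x,t-1}$ if $t>1$. The last machine $A_{x,r}$ also holds a private job of value 1.
- Machine $E_{xy}$, where $xy$ represents $e$, holds two jobs of value 1. One also has value 1 on the machine $A_{x,t}$ with $e_t=e$, and the other on the corresponding machine of $y$.
- Each $e\in E(H)$ has a job $z_e$ of value 2 on all $E$-machines representing $e$. It is predicted arbitrarily.
- One further machine holds a private job of value 2, so the optimum is at most 2.

Given a solution $(x_a)$, move each $h_{x_a,t}$ to its other machine. Move both unit jobs of each $E_{x_ax_b}$ to their $A$-machines, and replace them by $z_{ab}$. This gives value 2 with at most $5k$ moves.

Conversely, suppose that all loads exceed 1. For each $e$, only the $E$-machine that receives $z_e$ can lose a job, so each $A_{x,t}$ gets at most one job from $E$-machines. Machine $S_a$ takes some $h_{x_a,1}$. By induction on $t$, machine $A_{x_a,t}$ must take a job from an $E$-machine and, if $t<r$, also $h_{x_a,t+1}$. For $e=ab$, the two jobs taken for $e$ come from the same machine, so $x_ax_b\in E(G)$. Thus a factor larger than $1/2$ decides the instance. ∎
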